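# Destabilizing kernel online learning with a transformer oracle: the regularization threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**
A dual space learner stores each example either with the exact kernel or with random Fourier features, as decided by a *transformer oracle*. We ask how much harm the oracle can do. With the squared loss and a small step size, gradient descent is stable in each space separately. We show that switching between the spaces can make it diverge exponentially, however small the step size and however many features are used. We then determine how much regularization prevents this. With $D$ frequencies and effective dimension $\mathcal N$, let $\lambda_D$ solve $\mathcal N(\lambda_D)+1=D\lambda_D$. Under regularization $\lambda$, every oracle satisfies the usual regret bound of kernel gradient descent, with $\tilde O(\lambda_D/\lambda)$ added to the coefficient of the squared gradients. This bound is dimension-free and improves the existing guarantee by up to a factor $\sqrt D$. For the Gaussian kernel, we prove that both the added term and the stability threshold $\lambda\approx\lambda_D$ are tight up to logarithms, throughout the possible range $D^{-1}\lesssim\lambda_D\lesssim D^{-1/2}$.

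**Keywords** Kernel online learning · Dual space · Random Fourier features · Stability · Regret bounds

## 1 Introduction

A kernel online learner adds a term to its model in every round, so its size must be controlled. One remedy is to replace the kernel $K$ by a random feature approximation $\tilde K$ (Rahimi and Recht 2007; Lu et al. 2016). Le et al. (2016) combined the two representations in a *dual space*, where some examples use $K$ and the others use $\tilde K$. Le et al. (2022) made the choice a separate component, the *transformer oracle*, and proposed three such oracles.

The oracle looks harmless, since it chooses between two nearly identical functions. Existing analyses treat it as a perturbation. They multiply the uniform kernel error by the total size of the coefficients. For an $L$-Lipschitz loss on $\mathbb R^d$, this costs $\tilde O(L^2\sqrt{d/D}/\lambda)$ per round. Much finer results are known for random features alone (Rudi and Rosasco 2017; Carratino et al. 2018; Wang 2026), but they concern a single positive semi-definite kernel. An oracle takes some columns of the Gram matrix from $K$ and the rest from $\tilde K$, and the result is not even symmetric.

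In this paper, we ask whether an oracle can break a learner that is stable in both spaces, and what it takes to be safe against all oracles. To our knowledge, neither question has been studied. Our contributions are the following.

- We bound the regret for all oracles at once, including those that see the labels, the frequencies and the future. The factor $\sqrt{d/D}$ is replaced, up to logarithms, by a critical radius $\lambda_D\le2/\sqrt D$. For the Gaussian kernel on a bounded set of fixed dimension, $\lambda_D=\tilde O(1/D)$.
- We exhibit a simple oracle that makes the weakly regularized learner diverge. In classification, it merely keeps one class exact and moves the other. With the Gaussian kernel and noisy labels, it fails on every input distribution whose support is compact with nonempty interior.
- We show that this oracle matches our upper bound on explicit instances. The coverage oracle of Le et al. (2022) can suffer the same loss, whereas their budget and always-move oracles cannot.

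## 2 Related background

### 2.1 Random features and effective dimension

Let $K(x,x')=\mathbb E\,K_\omega(x,x')$, where $K_\omega(x,x')=\cos(\omega^\top(x-x'))$. The Gaussian kernel $e^{-\|x-x'\|^2/2}$ corresponds to $\omega\sim N(0,I)$. Given $D$ independent frequencies, put
$$\tilde K=\frac1D\sum_{j=1}^DK_{\omega_j},\qquad \Delta=\tilde K-K .$$
We write $\mathcal H$ for the reproducing kernel Hilbert space of $K$, and $\Phi,\tilde\Phi$ for the unit-norm feature maps of $K,\tilde K$.

For an input distribution $P$ with covariance operator $C=\mathbb E\,\Phi(x)\otimes\Phi(x)$, the effective dimension is
$$\mathcal N(\mu)=\operatorname{tr}C(C+\mu I)^{-1}\le 1/\mu .$$

### 2.2 The dual space and its oracles

An oracle outputs $Z_t=0$ to keep example $t$ exact and $Z_t=1$ to move it to the random feature space. Le et al. (2022) consider three oracles.

- The *always-move* oracle moves every example.
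- The *budget* oracle keeps the first $B$ examples.
- The *coverage* oracle (their Algorithm 4) keeps an example exactly when it is farther than $\theta$ from all examples kept so far.

### 2.3 Instability of mismatched updates

Loss of symmetry is a known cause of divergence in off-policy reinforcement learning (Baird 1995) and in tomography with an inexact adjoint (Lorenz et al. 2018; Dong et al. 2019). Dong et al. restore convergence by a shift determined by the leftmost eigenvalue of a fixed matrix. In our problem the mismatch is random and the oracle can change the matrix in every round. Moreover, the required shift turns out to be potentially much smaller than the mismatch, which has order $D^{-1/2}$.

## 3 Stability of kernel online learning in the dual space

### 3.1 Problem setting

The inputs $x_t$ are i.i.d. from $P$ and independent of the frequencies. Fix $\eta\in(0,1]$ and $\lambda\ge0$ with $q=1-\eta\lambda\ge\frac12$. Starting from $f_1=0$, the learner predicts $\hat y_t=f_t(x_t)$, receives a convex loss $\ell_t:\mathbb R\to\mathbb R$, takes $g_t\in\partial\ell_t(\hat y_t)$, and updates
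$$f_{t+1}=qf_t-\eta g_t\big[(1-Z_t)K(x_t,\cdot)+Z_t\tilde K(x_t,\cdot)\big].\tag{1}$$
After a reparametrization of the step size, this is the DualSVRG algorithm of Le et al. (2022) with memory size and updating period equal to one. The squared loss is $\frac12(\hat y-y_t)^2$, and the logistic loss is $\log(1+e^{-y_t\hat y})$.

**Definition 1** The *critical radius* $\lambda_D$ is the unique $\mu>0$ with $\mathcal N(\mu)+1=D\mu$.

This is the usual error scale of kernel ridge regression from $D$ *samples* (Caponnetto and De Vito 2007). It always satisfies $1/D\le\lambda_D\le2/\sqrt D$. If $\mathcal N(\mu)=O(\mu^{-\gamma})$, then $\lambda_D=O(D^{-1/(1+\gamma)})$. For the Gaussian kernel on a bounded set of fixed dimension, $\mathcal N$ is polylogarithmic (Altschuler et al. 2019), so $\lambda_D=\tilde O(1/D)$.

### 3.2 Guarantees for every oracle

All proofs are in the supplementary material. The upper bounds follow from three steps.

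- We write (1) as gradient descent with the kernel $(K+\tilde K)/2$, plus an error in which the oracle chooses only signs.
- We charge each error to the example that causes it. The error is then tested against a discounted sum of *future* gradients, and the oracle's sign factors out.
- We show that the energy dissipated by gradient descent controls these sums.

Fix $\lambda>0$, a horizon $T$ and $\delta\in(0,1)$, and put
$$\rho=15\log^2(4T/\delta)\,\frac{\lambda_D}{\lambda}.$$

**Theorem 1** *With probability at least $1-\delta$ over the inputs and frequencies, simultaneously for all convex losses, all $Z\in\{0,1\}^T$ and all $f\in\mathcal H$,*
$$\sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(f(x_t))\big]\le\Big(\lambda T+\frac2\eta\Big)\|f\|_{\mathcal H}^2+(\eta+\rho)\sum_{t=1}^Tg_t^2 .$$

For $1$-Lipschitz losses and $\|f\|_{\mathcal H}\le1$, the choices $\eta=T^{-1/2}$ and $\lambda=\sqrt{\lambda_D}$ give regret $\tilde O(\sqrt T+T\sqrt{\lambda_D})$. In the fixed-dimensional Gaussian case, $D=T$ frequencies therefore give regret $\tilde O(\sqrt T)$ under every oracle. The perturbation argument needs $D\approx T^2$.

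For smooth losses, the choice of oracle has little effect once $\rho$ is small.

**Theorem 2** *On the same event, suppose that each $\ell_t'$ is $M$-Lipschitz and $M(\eta+\rho)\le\frac14$. The gradients $g,g'$ produced by any two oracles on the same losses satisfy*
$$\sum_t(g_t-g_t')^2\le10M\rho\sum_t(g_t')^2 .$$

Here $g_t-g'_t$ is the difference of the predictions for the squared loss, and of the predicted probabilities for the logistic loss. The second run may be the exact kernel learner.

**Remark 1** Both theorems admit two extensions.

(a) If $P$ is supported on $m$ points, they hold for all horizons at once with $\rho=15m\log(3m/\delta)/(\lambda D)$.

(b) Suppose examples may be moved after their arrival, at most $k$ per round, as in the merging rule of Le et al. (2016). Then they hold with $\rho=135k\log^2(4T^2/\delta)\lambda_D/\lambda$.

### 3.3 Divergence analysis

**Definition 2** The *sign oracle* sets $Z_t=1$ exactly when $g_t<0$.

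This oracle does not inspect the frequencies. For the logistic loss, it moves the positive class and keeps the negative class. Its effect is governed by how well positive combinations of the two kernels can cancel.

**Definition 3** Let $\mathcal X$ be the support of $P$, and write $K\alpha=\int K(x,\cdot)\,d\alpha(x)$. The *separation* is
$$s=\inf\big\{\|\tilde K\beta-K\alpha\|_{L^1(P)}:\ \alpha,\beta\text{ nonnegative measures on }\mathcal X,\ \alpha(\mathcal X)+\beta(\mathcal X)=1\big\}.$$

Note that $s\le1$. Put $b_t=\eta\sum_{i=0}^{t-2}q^i$. It tends to $1/\lambda$ if $\lambda>0$ and to infinity if $\lambda=0$.

**Theorem 3** *Fix frequencies with $s>0$, let $(x_t,y_t)$ be i.i.d., and use the sign oracle.*

(1) *For the squared loss, suppose $|y|\le1$ and $\nu=\inf_f\mathbb E|f(x)-y|>0$, where $f$ ranges over measurable functions. If $\lambda\le\nu s/24$, then almost surely*
$$\liminf_{t\to\infty}\frac1t\log\|f_t\|_{L^1(P)}\ge\frac{\eta\nu s}{12}.$$

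(2) *For the logistic loss with $\nu\le\mathbb P(y=1\mid x)\le1-\nu$, we have $\mathbb E\,\ell_t(\hat y_t)\ge\nu^2s\,b_t$.*

(3) *For the loss $|\hat y|$, with subgradients chosen in $\{\pm1\}$, we have $\mathbb E\,\ell_t(\hat y_t)\ge s\,b_t$, although $f=0$ has no loss.*

The next theorem shows that positive separation is typical, and that it can reach the critical radius.

**Theorem 4** *Let $K$ be the Gaussian kernel.*

(1) *Suppose $\mathcal X$ is compact with nonempty interior. Then $s>0$ whenever $\tilde K>0$ on $\mathcal X\times\mathcal X$, an event whose probability tends to one as $D\to\infty$.*

(2) *For each $\delta\in(0,1)$ there are $c,D_0>0$ with the following property. For all integers $D\ge D_0$ and $1\le n\le\sqrt D$, there is a distribution on $4n$ points of norm at most $2$ in $\mathbb R^{n+1}$ such that*
$$cn/D\le\lambda_D\le5n/D\qquad\text{and}\qquad\mathbb P(s\ge c\lambda_D)\ge1-\delta .$$

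By Theorems 3(3) and 4(2), the term $\lambda_D/\lambda$ in Theorem 1 is necessary for every $\lambda>0$. We also obtain the stability threshold.

**Corollary 1** *Consider the squared loss with $|y_t|\le1$ and $\eta\le\frac18$.*

(1) *The exact and always-move learners satisfy $\frac1T\sum_t(\hat y_t-y_t)^2\le2$ for every $\lambda\ge0$.*

(2) *If $\lambda\ge120\log^2(4T/\delta)\lambda_D$, then with probability at least $1-\delta$ this bound holds for every oracle.*

(3) *On the distributions of Theorem 4(2), with independent uniform labels in $\{\pm1\}$, suppose $\lambda\le c\lambda_D/24$. Then the sign oracle diverges exponentially with probability at least $1-\delta$.*

### 3.4 Oracles that ignore the labels

The three oracles of Sect. 2.2 never see a label. This alone does not make an oracle safe.

#### 3.4.1 Budget and always-move oracles

**Proposition 1** *For the logistic loss, every $D$ and every $\lambda>0$, the budget oracle has average loss at most $\log2+\eta+B/(\lambda T)$. The always-move oracle is the case $B=0$.*

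#### 3.4.2 Coverage oracle

The coverage oracle routes by class when one class repeats itself and the other does not. Take a distribution from Theorem 4(2) with $\delta=\frac12$, with critical radius $\lambda_D$, and draw independent uniform labels. Append a coordinate to each input. It equals $0$ for positive examples, and $\sqrt\theta\,\xi_t$ for negative examples, where the $\xi_t$ are independent and uniform on $[1,2]$.

**Proposition 2** *On this stream, for every $t$, the coverage oracle with the logistic loss satisfies*
$$\liminf_{\theta\to0}\mathbb E\,\ell_t(\hat y_t)\ge c\lambda_Db_t/8-4n\eta .$$

For small $\eta$, large $t$ and $\lambda\ll\lambda_D$, a fine coverage is thus arbitrarily worse than keeping no exact example at all.

#### 3.4.3 A fixed partition of the input space

For $n=1$, the distribution of Theorem 4(2) lies in the plane. Consider the oracle that moves $x$ exactly when its two coordinates have opposite signs. Under the squared loss with i.i.d. examples, $\mathbb E[f_t\mid\omega_1,\dots,\omega_D]$ follows an affine recursion.

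**Proposition 3** *With probability at least $\frac12-\delta$, the linear part of this recursion has a real eigenvalue of at least $1+\eta(c\lambda_D-\lambda)$.*

## 4 Conclusion, limitation, and future work

We have shown that a transformer oracle can turn two stable learners into a divergent one. Up to logarithms, its worst-case cost per round is $\lambda_D/\lambda$, and the worst-case regularization needed for stability is $\lambda_D$.

Our results are theoretical and concern update (1). They do not cover longer snapshot memories or checkpoint averaging. The lower bounds match at every order of $\lambda_D$, but not necessarily on every distribution. For fixed partitions chosen independently of the frequencies, we have proved instability only at the scale $1/D$. Their threshold in high dimension remains open.

## Supplementary material

### A Two concentration lemmas

We use two published inequalities.

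- **Vector Bernstein** (Pinelis 1994). Let $\zeta_j$ be independent centered vectors in a Hilbert space, with $\|\zeta_j\|\le b$ and $\sum_j\mathbb E\|\zeta_j\|^2\le\sigma^2$. Then $\|\sum_j\zeta_j\|\le\sigma\sqrt{2\tau}+2b\tau/3$ with probability at least $1-2e^{-\tau}$.
- **Self-bounding functions** (Boucheron et al. 2013, Theorem 6.12). Let $F\ge0$ be a function of independent variables, and let $F_t$ not depend on the $t$-th variable. If $0\le F-F_t\le1$ and $\sum_t(F-F_t)\le F$, then $\mathbb Ee^F\le e^{(e-1)\mathbb EF}$.

For finitely many points $x_t$, weights $p_t\ge0$ and $\mu>0$, put
$$C_p=\sum_tp_t\Phi(x_t)\otimes\Phi(x_t),\qquad N_p=\operatorname{tr}C_p(C_p+\mu I)^{-1}.$$
Let $\bar\Phi=(\Phi\oplus\tilde\Phi)/\sqrt2$ be the feature map of $\bar K=(K+\tilde K)/2$.

The variance computation in the next lemma is that of Caponnetto and De Vito (2007), which Rudi and Rosasco (2017) applied to random features.

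**Lemma 1** *Fix $x$, the points $x_t$, the weights, $\mu>0$ and $\tau\ge1$. With probability at least $1-3e^{-\tau}$ over the frequencies, every real vector $a$ satisfies*
$$\Big(\sum_tp_ta_t\Delta(x,x_t)\Big)^2\le\frac{15\tau(N_p+1)}D\Big(2\Big\|\sum_tp_ta_t\bar\Phi(x_t)\Big\|^2+\mu\sum_tp_ta_t^2\Big).$$

*Proof* We may assume $p\ne0$. For a kernel $k$, define
$$v_k=\big(\sqrt{p_t}\,k(x,x_t)\big)_t,\qquad G_k=\big(\sqrt{p_tp_{t'}}\,k(x_t,x_{t'})\big)_{t,t'} .$$
If $k$ is positive semi-definite, Cauchy–Schwarz gives
$$v_kv_k^\top\preceq k(x,x)\,G_k.\tag{2}$$
Put $W=G_K+G_{\tilde K}+\mu I$. It suffices to prove $\|W^{-1/2}v_\Delta\|^2\le15\tau(N_p+1)/D$.

The leverage $\operatorname{tr}[(G_K+\mu I)^{-1}G_{K_\omega}]$ has mean $N_p$. Call $\omega$ *heavy* if its leverage exceeds $N_pD/\tau$, and *light* otherwise. By Markov's inequality, a frequency is heavy with probability at most $\tau/D$. Split $K$ and $\tilde K$ into their heavy and light parts.

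The heavy part of $K$ has diagonal at most $\tau/D$, and its matrix is dominated by $W$. By (2), it contributes at most $\sqrt{\tau/D}$ to the norm.

The number $H$ of sampled heavy frequencies satisfies $\mathbb Ee^H\le e^{(e-1)\tau}$. Hence $H\le e\tau$ with probability at least $1-e^{-\tau}$. By (2), the heavy part of $\tilde K$ then contributes at most $\sqrt{e\tau/D}$.

For the light parts, use $W\succeq G_K+\mu I$. By (2), the vector $\mathbb 1_{\rm light}(\omega)(G_K+\mu I)^{-1/2}v_{K_\omega}$ has squared norm at most $N_pD/\tau$ and second moment at most $N_p$. Center it and apply vector Bernstein with $b=2\sqrt{N_pD/\tau}$ and $\sigma^2=DN_p$. With probability at least $1-2e^{-\tau}$, the difference of the light parts contributes at most $(\sqrt2+\frac43)\sqrt{N_p\tau/D}$.

The claim follows by Cauchy–Schwarz, since $(1+\sqrt e)^2+(\sqrt2+\frac43)^2<15$. ∎

**Lemma 2** *If the $x_t$ are i.i.d. from $P$ and $\sum_tp_t\le1$, then $N_p\le2\mathcal N(\mu)+\tau$ with probability at least $1-e^{-\tau}$.*

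*Proof* Let $v=\sqrt{p_t}\,\Phi(x_t)$ and $V=C_p-v\otimes v+\mu I$. By the Sherman–Morrison formula, deleting term $t$ decreases $N_p$ by
$$\frac{\mu\langle v,V^{-2}v\rangle}{1+\langle v,V^{-1}v\rangle}\le\frac{\langle v,V^{-1}v\rangle}{1+\langle v,V^{-1}v\rangle}=\langle v,(C_p+\mu I)^{-1}v\rangle .$$
The right sides are at most one and sum to $N_p$, so $N_p$ is self-bounding. The map $C'\mapsto\operatorname{tr}C'(C'+\mu I)^{-1}$ is concave and increasing, so $\mathbb EN_p\le\mathcal N(\mu)$. Apply Markov's inequality to $e^{N_p}$. ∎

### B Proofs of the upper bounds

Define strictly lower triangular $T\times T$ matrices by
$$\Gamma_{ti}=\eta q^{t-1-i}\bar K(x_i,x_t),\qquad E_{ti}=\tfrac12\eta q^{t-1-i}\Delta(x_i,x_t)\qquad(i<t).$$
With $S=\operatorname{diag}(2Z_t-1)$, unrolling (1) gives
$$\hat y=-(\Gamma+ES)g.\tag{3}$$
For $a\in\mathbb R^T$, define the future sums and their energy by
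$$m_i=\eta\sum_{t>i}q^{t-1-i}a_t\bar\Phi(x_t),\qquad\mathcal E(a)=\frac{\|m_0\|^2}{2\eta}+\lambda\sum_{i=1}^T\|m_i\|^2 .$$

The next lemma is a time-reversed form of the classical energy argument for gradient descent (see, e.g., Hassibi et al. 1996). It holds with any unit-norm feature map in place of $\bar\Phi$, and also for $\lambda=0$.

**Lemma 3** *For all $a$,*
$$\langle a,\Gamma a\rangle\ge\mathcal E(a)-\eta\|a\|^2,\qquad\Big\|\sum_ta_t\bar\Phi(x_t)\Big\|^2\le\Big(\lambda T+\frac2\eta\Big)\mathcal E(a).$$

*Proof* We have $m_T=0$ and $m_{i-1}=qm_i+\eta a_i\bar\Phi(x_i)$. Also $\langle a,\Gamma a\rangle=\sum_ia_i\langle\bar\Phi(x_i),m_i\rangle$. Squaring the recursion and summing gives
$$\|m_0\|^2+(1-q^2)\sum_{i=1}^T\|m_i\|^2=2q\eta\langle a,\Gamma a\rangle+\eta^2\|a\|^2 .$$
Divide by $2q\eta$, and use $\frac12\le q\le1$ and $(1-q^2)/(2q\eta)\ge\lambda$. This proves the first claim.

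Summing the recursion itself gives $\sum_ta_t\bar\Phi(x_t)=m_0/\eta+\lambda\sum_{i\ge1}m_i$. The second claim follows by Cauchy–Schwarz. ∎

**Lemma 4** *With probability at least $1-\delta$, all $a\in\mathbb R^T$ satisfy*
$$\|E^\top a\|\le\sqrt{\rho\,\mathcal E(a)}+\tfrac12\rho\|a\| .$$

*Proof* Take $\mu=\lambda_D$ and $\tau=\log(4T/\delta)$. For each $i$, apply Lemma 2 to the weights $p^{(i)}_t=(1-q)q^{t-1-i}$, $t>i$. Then, conditionally on the inputs, apply Lemma 1 with these weights and $x=x_i$. The total failure probability is at most $4Te^{-\tau}=\delta$.

Outside this failure event, $N_p+1\le2\tau(\mathcal N(\mu)+1)=2\tau D\lambda_D$ for every $i$. Moreover,
$$(E^\top a)_i=\frac1{2\lambda}\sum_{t>i}p^{(i)}_ta_t\Delta(x_i,x_t),\qquad\sum_{t>i}p_t^{(i)}a_t\bar\Phi(x_t)=\lambda m_i .$$
Lemma 1 therefore yields
$$(E^\top a)_i^2\le\rho\lambda\|m_i\|^2+\frac{\rho\lambda_D}{2\lambda}\sum_{t>i}p_t^{(i)}a_t^2.\tag{4}$$
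Sum over $i$, using $\sum_{i<t}p_t^{(i)}\le1$ and $\lambda_D/(2\lambda)\le\rho/4$, and take square roots. ∎

The event in Lemma 4 does not involve the losses or the oracle.

**Proof of Theorem 1** By convexity, the regret is at most $\langle g,\hat y\rangle-\sum_tg_tf(x_t)$. By (3) and Lemmas 3 and 4,
$$\langle g,\hat y\rangle\le-\mathcal E(g)+\eta\|g\|^2+\|g\|\sqrt{\rho\,\mathcal E(g)}+\tfrac12\rho\|g\|^2\le-\tfrac12\mathcal E(g)+(\eta+\rho)\|g\|^2 .$$
Since $f(x)=\langle\sqrt2f\oplus0,\bar\Phi(x)\rangle$, Lemma 3 also gives
$$\Big|\sum_tg_tf(x_t)\Big|\le\tfrac12\mathcal E(g)+\Big(\lambda T+\frac2\eta\Big)\|f\|_{\mathcal H}^2 .$$
Add the two bounds. ∎

**Proof of Theorem 2** Put $a=g-g'$ and $\kappa=\|g\|+\|g'\|\ge\|a\|$. Each $\ell_t'$ is nondecreasing and $M$-Lipschitz, so $\|a\|^2/M\le\langle a,\hat y-\hat y'\rangle$. By (3), $\hat y-\hat y'=-\Gamma a-E(Sg-S'g')$. Hence
$$\frac{\|a\|^2}M\le\eta\|a\|^2-\mathcal E(a)+\kappa\sqrt{\rho\,\mathcal E(a)}+\tfrac12\rho\kappa\|a\|\le\eta\|a\|^2+\tfrac34\rho\kappa^2 .$$
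Now $\kappa^2\le8\|g'\|^2+2\|a\|^2$ and $M(\eta+\frac32\rho)\le\frac38$. Thus $\frac58\|a\|^2\le6M\rho\|g'\|^2$. ∎

**Proof of Remark 1** It suffices to establish Lemma 4 in each setting.

(a) Apply Lemma 1 to each $x\in\mathcal X$, with uniform weights on $\mathcal X$, $\tau=\log(3m/\delta)$, and $N_p+1$ replaced by its upper bound $2m$. The resulting events decrease as $\mu\downarrow0$, so the inequality holds with $\mu=0$ with probability at least $1-\delta$. It covers every signed combination of support points. Hence $(E^\top a)_i^2\le\rho\lambda\|m_i\|^2$ for every horizon.

(b) Let $t_i\ge i$ be the last round in which example $i$ is exact. The matrix $ES$ is replaced by the matrix with entries $-E_{ti}+2E_{ti}\mathbb 1[t>t_i]$. Apply Lemmas 1 and 2 to all pairs $(x_i,p^{(j)})$, with $\tau=\log(4T^2/\delta)$. Then $(\sum_{t>t_i}E_{ti}a_t)^2$ is at most the right side of (4) at index $t_i$. Each index below $T$ occurs at most $k$ times, and the sum is empty if $t_i=T$. The norm bound therefore grows by a factor of at most $1+2\sqrt k\le3\sqrt k$. Multiplying $\rho$ by $9k$ absorbs this factor. ∎

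### C Proofs of the lower bounds

The separation argument resembles the infeasibility certificates for absolute value equations of Mangasarian and Meyer (2006).

**Proof of Theorem 3** Under the sign oracle, $f_t=\tilde K\beta_t-K\alpha_t$ for nonnegative measures $\alpha_t,\beta_t$. Their total mass $A_t$ satisfies
$$A_1=0,\qquad A_{t+1}=qA_t+\eta|g_t|,\qquad sA_t\le\|f_t\|_{L^1(P)}\le\|f_t\|_\infty\le A_t.\tag{5}$$

(1) Put $X_t=|g_t|/(A_t+1)\in[0,1]$. By (5),
$$\mathbb E[X_t\mid\text{past}]\ge\frac{\max\{\nu,\ sA_t-1\}}{A_t+1}\ge\frac{\nu s}3 .$$
For the last step, use the first term if $sA_t\le2$ and the second otherwise.

Also $A_{t+1}+1\ge(A_t+1)\,q\,(1+\eta X_t)$, so
$$\log(A_{t+1}+1)-\log(A_t+1)\ge-2\eta\lambda+\eta X_t/2 .$$
The strong law for bounded martingale differences gives
$$\liminf_t t^{-1}\log(A_t+1)\ge\eta(\nu s/6-2\lambda)\ge\eta\nu s/12 .$$
Now apply (5).

(2) The values of $|g_t|$ for the two labels sum to one. Hence $\mathbb E|g_t|\ge\nu$ and $\mathbb EA_t\ge\nu b_t$. One of the labels has loss at least $|\hat y_t|$, so $\mathbb E\ell_t(\hat y_t)\ge\nu\,\mathbb E\|f_t\|_{L^1(P)}\ge\nu^2sb_t$.

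(3) Here $A_t=b_t$ and $\mathbb E\ell_t(\hat y_t)=\mathbb E\|f_t\|_{L^1(P)}$. ∎

**Proof of Theorem 4(1)** By weak compactness, the infimum defining $s$ is attained. If it is zero, then $\tilde K\beta=K\alpha$ on $\mathcal X$ by continuity, and hence on $\mathbb R^d$ by analyticity.

The right side tends to zero at infinity. The left side is a finite trigonometric sum, so it can tend to zero only if it vanishes identically. Thus $K\alpha=0$, which forces $\alpha=0$. Then $\beta$ is a probability measure, so $\tilde K\beta>0$ on $\mathcal X$. This is a contradiction.

Finally, $K$ is bounded away from zero on $\mathcal X\times\mathcal X$, and $\tilde K\to K$ uniformly there in probability (Rahimi and Recht 2007). ∎

**Proof of Theorem 4(2)** Put $h=c_0n/\sqrt D$, where $c_0\le\frac12$ is chosen below. Let $P$ be uniform on the points
$$\sigma e_0+\sigma'he_k,\qquad\sigma,\sigma'\in\{\pm1\},\quad1\le k\le n .$$
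For $\varepsilon\in\mathbb R^n$, define $\varphi_\varepsilon(\sigma e_0+\sigma'he_k)=-\sigma\sigma'\varepsilon_k$. We write $\omega^k$ for coordinate $k$ of $\omega$. Summing over the signs gives
$$\int K_\omega(x,\cdot)\varphi_\varepsilon\,dP=\frac1n\sum_{k=1}^n\varepsilon_k\sin(\omega^0)\sin(h\omega^k)\cos(\omega^\top x).\tag{6}$$

*Step 1: the exact kernel.* Take expectations in (6) at $x=\sigma e_0+\sigma'he_l$. Only the term $k=l$ survives, and
$$\int K(x,\cdot)\varphi_\varepsilon\,dP=\mu_0\varphi_\varepsilon(x),\qquad\mu_0=\frac{\mathbb E\sin^2(\omega^0)\ \mathbb E\sin^2(h\omega^1)}n .\tag{7}$$
Here $c'h^2/n\le\mu_0\le h^2/n$ for an absolute constant $c'>0$. The eigenvalue $\mu_0$ has multiplicity at least $n$, so $\mathcal N(\mu_0)\ge n/2\ge D\mu_0$. Therefore $\lambda_D\ge\mu_0\ge c'c_0^2n/D$. Since $\mathcal N\le4n$, we also have $\lambda_D\le5n/D$.

*Step 2: the leading random term.* Define
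$$U_k=\frac1D\sum_j\sin(\omega_j^0)\cos(\omega_j^0)\sin(h\omega_j^k),\qquad\varepsilon_k=\operatorname{sign}U_k,\qquad u=\frac1n\sum_k|U_k| .$$
Uniformly in $h\le\frac12$, the summands are centered, with variance of order $h^2$ and third absolute moment $O(h^3)$. The Berry–Esseen theorem gives
$$\mathbb P\big(|U_k|\le2c_1h/\sqrt D\big)=O(c_1+D^{-1/2}).$$
Choose $c_1$ and $D_0$, depending only on $\delta$, to make this at most $\delta/8$. By Markov's inequality, with probability at least $1-\delta/4$ at least half of the $|U_k|$ exceed $2c_1h/\sqrt D$. In that case
$$u\ge c_1h/\sqrt D.\tag{8}$$

*Step 3: the remainder.* For $x=\sigma e_0+\sigma'he_l$, write $\cos(\omega^\top x)=\cos(\omega^0)+r_x(\omega)$. The function $r_x$ depends only on $\omega^0$ and $\omega^l$, and $|r_x|\le h|\omega^l|$. By (6),
$$\int\tilde K(x,\cdot)\varphi_\varepsilon\,dP=u+\frac1n\sum_k\varepsilon_kR_{k,x},\qquad R_{k,x}=\frac1D\sum_j\sin(\omega_j^0)\sin(h\omega_j^k)\,r_x(\omega_j).$$

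By Chebyshev's inequality, $D^{-1}\sum_j(\omega_j^l)^2\le2$ for all $1\le l\le n$, except with probability $2n/D\le2/\sqrt D$. Enlarge $D_0$ to make this at most $\delta/4$. Under this bound, $|R_{l,x}|\le2h^2$.

Fix $x$, and condition on coordinates $0$ and $l$ of all frequencies, with the preceding bound holding for this $l$. The variables $R_{k,x}$ with $k\ne l$ are then independent and centered, with second moments at most $w^2=2h^4/D$. So $n^{-1}\sum_{k\ne l}|R_{k,x}|$ has mean at most $w$ and variance at most $w^2/n$. It exceeds $(1+4/\sqrt\delta)w$ with probability at most $\delta/(16n)$.

Take a union bound over the $4n$ points, and recall that $n\le\sqrt D$. With probability at least $1-\delta$, both (8) and
$$\max_{x\in\mathcal X}\frac1n\sum_k|R_{k,x}|\le C_\delta\frac{h^2}n=C_\delta c_0\frac h{\sqrt D}$$
hold, where $C_\delta=2+\sqrt2(1+4/\sqrt\delta)$. Choose $c_0\le c_1/(16C_\delta)$. On this event,
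$$\max_{x\in\mathcal X}\frac1n\sum_k|R_{k,x}|\le\frac u{16},\qquad\mu_0\le\frac u{16}.\tag{9}$$

*Step 4: a separating function.* Let $\psi=\varphi_\varepsilon-u/2$, so that $|\psi|\le2$. For $x\in\mathcal X$, we have $\int K(x,\cdot)\,dP\ge\frac12e^{-2h^2}\ge\frac14$ and $\int\tilde K(x,\cdot)\,dP\le1$. By (7) and (9),
$$\int K(x,\cdot)\psi\,dP\le\frac u{16}-\frac u8=-\frac u{16},\qquad\int\tilde K(x,\cdot)\psi\,dP\ge u-\frac u{16}-\frac u2\ge\frac u{16}.$$
Thus $\int(\tilde K\beta-K\alpha)\psi\,dP\ge u/16$ for every admissible pair $\alpha,\beta$. It follows that
$$s\ge\frac u{32}\ge\frac{c_0c_1n}{32D}\ge\frac{c_0c_1}{160}\lambda_D .$$
Take $c=\min\{c'c_0^2,\ c_0c_1/160\}$. ∎

**Proof of Corollary 1** For a learner that uses a single kernel, Lemma 3 gives $\langle g,\hat y\rangle\le\eta\|g\|^2$. Its regret against $f=0$ is therefore at most $\eta\|g\|^2$. In case (2), $\rho\le\frac18$, and Theorem 1 applies with $f=0$. In both cases $\frac12\|g\|^2\le\frac12T+\frac14\|g\|^2$, which proves (1) and (2). Part (3) follows from Theorems 3(1) and 4(2) with $\nu=1$. ∎

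### D Proofs for the oracles that ignore the labels

**Proof of Proposition 1** The total loss is at most $T\log2+\langle g,\hat y\rangle$. Expand $\langle g,\hat y\rangle$ as a sum over pairs $i<t$. The pairs within the first $B$ rounds involve a single kernel, as do the pairs within the later rounds. By Lemma 3, these two groups together contribute at most $\eta\|g\|^2\le\eta T$. Since $|g_t|\le1$, the remaining pairs contribute at most $\sum_{i\le B}\sum_{t>i}\eta q^{t-1-i}\le B/\lambda$. ∎

**Proof of Proposition 2** Use the same random variables for all $\theta$. Almost surely, for small enough $\theta$, two of the first $t$ inputs are within distance $\theta$ only if they are identical positive examples. The coverage oracle then agrees with the sign oracle, except at the first positive occurrence of each of the $4n$ points.

As $\theta\to0$, the predictions converge to those of the run with this routing and no appended coordinate. In that run, each exceptional term differs from its moved version by at most $2\eta$ in supremum norm. Hence $\|f_t\|_{L^1(P)}\ge sA_t-8n\eta$.

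As in the proof of Theorem 3(2), $A_t$ has mean $b_t/2$ given the frequencies, and the expected loss is at least $\frac12\mathbb E\|f_t\|_{L^1(P)}$. Since $\mathbb Es\ge c\lambda_D/2$, Fatou's lemma completes the proof. ∎

**Proof of Proposition 3** Put $x_\pm=(1,\pm h)$. Let $k_{ab}=\mathbb E\cos(\omega^\top x_a)\cos(\omega^\top x_b)$ for $a,b\in\{+,-\}$, and let $\tilde k_{ab}$ be its empirical version. The linear part of the recursion preserves even functions. It acts on $(f(x_+),f(x_-))$ as $qI-\frac\eta2J$, where
$$J=\begin{pmatrix}k_{++}&\tilde k_{+-}\\k_{+-}&\tilde k_{--}\end{pmatrix}.$$
Since $\cos(\omega^\top x_-)-\cos(\omega^\top x_+)=2\sin(\omega^0)\sin(h\omega^1)$, we have
$$\det J=k_{++}(\tilde k_{--}-\tilde k_{+-})+\tilde k_{+-}(k_{++}-k_{+-})=2k_{++}(U_1+R_{1,x_-})+2\tilde k_{+-}\mu_0 .$$
The law of $U_1$ is symmetric. So with probability at least $\frac12-\delta$, both (8) and (9) hold and $U_1=-u$. As $k_{++}\ge\frac12$, we then have $\det J\le-\frac{15}{16}u+\frac18u\le-u/2$.

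The eigenvalues of $J$ are therefore real and of opposite signs. They have modulus at most $2$, so one is at most $-u/4$. The corresponding eigenvalue of the recursion is at least $1+\eta(u/8-\lambda)$, and $u/8\ge c\lambda_D$. ∎
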